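# Adversarial Learning in Games with Bandit Feedback: Tight Maximin and Nash-Value Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who plays an unknown zero-sum matrix game for $T$ rounds against an arbitrary opponent, with bandit feedback. For games with a strict pure equilibrium, Ito, Luo, Maiti, Tsuchiya and Wu (2026) bounded the pure-strategy maximin regret of Tsallis-INF by $O(H\log T/\Delta^c)$. Here $H$ is the sum of the learner's inverse gaps and $\Delta^c$ is the opponent's smallest gap. We show that the same algorithm has regret $O(H\log T+H/\Delta^c)$, and that both terms are necessary. A second algorithm keeps this guarantee and attains the exact optimal coefficient of $\log T$. Neither algorithm observes the opponent's actions.

We then treat games without a pure equilibrium. If the opponent's actions are hidden, every learner fails to achieve $o(\sqrt T)$ Nash-value regret in almost every such game. If they are observed, we achieve $O(\log T)$ in almost every game, improving the $O(\log^2T)$ bound of Zhang (2026). Our analysis also removes the logarithm from the corruption term of Tsallis-INF in corrupted stochastic bandits.

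**Keywords:** Learning in Games; Bandit Learning; Instance-Optimal Regret; Zero-Sum Games; Adversarial Corruption

## 1 Introduction

A player facing an arbitrary opponent in an unknown game cannot in general keep her external regret below $\sqrt T$. She can do much better if she only wants to earn the value of the game. An opponent who leaves equilibrium to confuse her must give up some payoff, and this surplus can pay for her mistakes.

Ito et al. (2026) made this precise for games with a strict pure-strategy Nash equilibrium (PSNE). Their main theorem gives regret $O(H\log T/\Delta^c)$ for a learner who sees only her own rewards. Their lower bound, proved for $2\times2$ games, is of order $H/\Delta^c$ for large $T$. The two bounds leave open whether a small $\Delta^c$ is paid for once or at every time scale. They also ask for instance-optimal bounds when the opponent's actions are observed, and for guarantees relative to the Nash value in general games. These problems lead to one question: **How much more does it cost to learn against an arbitrary opponent than against a stationary one?**

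With a strict PSNE, we show that it costs nothing more to leading order. Without a PSNE, the answer depends on whether the opponent's actions are observed.

**Contributions and Organization.** Section 2 fixes the model. Our results are as follows.

- Section 3.1 proves our main theorem: Tsallis-INF has regret $O(H\log T+H/\Delta^c)$. Section 3.2 gives a lower bound that matches the second term for equal gaps, and matches it up to a factor $O(\log m)$ for unequal gaps, where $m$ is the number of the learner's actions.
- Section 3.3 determines the optimal coefficient of $\log T$. In both feedback models, it is the Lai–Robbins constant of the equilibrium column.
- Section 4 shows that, without the opponent's actions, $o(\sqrt T)$ Nash-value regret is impossible in almost every game that has no PSNE.
- Section 5 shows that, with the opponent's actions, $O(\log T)$ Nash-value regret is achievable in almost every game.

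### 1.1 Related Work

**Adversarial and Corrupted Bandits.** In stochastic bandits with total corruption $C$ (Lykouris et al., 2018), Tsallis-INF has regret $O(H\log T+\sqrt{CH\log T})$ (Zimmert and Seldin, 2021). Masoudian and Seldin (2021) reduced the arguments of both logarithms. For equal gaps, Ito (2021) proved a lower bound of order $\min\{H+\sqrt{CH},\sqrt{mT}\}$ and conjectured that the upper bound of Zimmert and Seldin is tight.

Two recent papers on linear bandits obtain corruption terms free of $\log T$. For $m$ arms with smallest gap $\Delta$, the bound of Zhao and Tan (2026) is $O(H\log m\log T+\sqrt{Cm\log m}\,\Delta^{-129/256})$ plus an instance-dependent remainder. In arXiv:2612.50364, the coefficient of $\log T$ scales as the inverse square of a margin. Bounds of this kind can already separate $1/\Delta^c$ from $\log T$, at the price of these extra factors. We prove $O(H\log T+\sqrt{CH})$ for Tsallis-INF itself.

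The work closest to Section 3.3 is arXiv:2612.50118. It obtains asymptotic optimality for corrupted Gaussian bandits by interleaving Tsallis-INF with sampling phases, and its bound for the base learner charges corruption at a fixed linear rate. In a game, corruption is unlimited and its price must fall below the unknown $\Delta^c$.

**Learning in Games.** With observed actions, O'Donoghue et al. (2021) obtained $\tilde O(\sqrt T)$ Nash-value regret. Maiti et al. (2025) obtained $O(\log^2T)$ for $2\times2$ games, and Zhang (2026) extended that rate to all matrix games. With hidden actions, Ito et al. (2025) studied self-play. Against an adversary, Ito et al. (2026) proved the bounds above and an $\Omega(\sqrt T)$ lower bound for one pair of games with non-strict PSNEs.

## 2 Preliminary

**Problem Statement.** The game is an unknown matrix $A\in[-1,1]^{m\times m'}$ with $m\ge2$. We write $u(x,y)=A_{xy}$. In each round $t\le T$, where $T\ge2$, the learner picks a row $x^t$ and the adversary simultaneously picks a column $y^t$. The adversary may use $A$, the whole history, and private randomness. The reward $r_t\in[-1,1]$ has conditional mean $u(x^t,y^t)$. All lower bounds use rewards in $\{\pm1\}$.

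**Feedback Models.** An *uninformed* learner observes $r_t$. An *informed* learner observes $r_t$ and $y^t$.

**Properties of the Game.** Let $v^{\rm mix}$ be the Nash value, let $v^*=\max_x\min_yu(x,y)$, and let $\Delta^{\rm mix}=v^{\rm mix}-v^*$. A pair $(x^*,y^*)$ is a *strict PSNE* if $u(x,y^*)<u(x^*,y^*)<u(x^*,y)$ for all $x\ne x^*$ and $y\ne y^*$. In that case $v^*=v^{\rm mix}=u(x^*,y^*)$, and we set
$$\Delta_x=v^*-u(x,y^*),\qquad H=\sum_{x\ne x^*}\frac1{\Delta_x},\qquad \Delta^c=\min_{y\ne y^*}u(x^*,y)-v^*.$$
If $m'=1$, we put $\Delta^c=2$.

**Goal.** The pure-strategy maximin regret and the Nash-value regret are
$$\mathrm{PSMR}_T=\mathbb E\sum_{t=1}^T\big(v^*-u(x^t,y^t)\big),\qquad \mathrm{NR}_T=\mathrm{PSMR}_T+\Delta^{\rm mix}T.$$
Both are at most the external regret $\mathrm{ER}_T=\max_x\mathbb E\sum_t(u(x,y^t)-u(x^t,y^t))$.

**Notations.** We write $\mathrm{kl}(a,b)$ for the KL divergence between the distributions on $\{\pm1\}$ with means $a$ and $b$. Constants in $O_A(\cdot)$ may depend on the game. "Almost every" refers to Lebesgue measure on matrices of a fixed size.

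## 3 Uninformed Learning in Games with a Strict PSNE

### 3.1 Results and Analysis for Tsallis-INF

We use Tsallis-INF with the parameters of Ito et al. (2026). Define
$$\psi(p)=2\Big(\sum_x\sqrt{p_x}-1\Big),\qquad \hat\ell^t_x=\frac{(1-r_t)\mathbf 1[x^t=x]}{p^t_x},\qquad L^t=\sum_{s\le t}\hat\ell^s.$$
The algorithm draws $x^t$ from the distribution $p^t$ that minimizes $\langle p,L^{t-1}\rangle-2\sqrt t\,\psi(p)$.

**Theorem 1.** *In every game with a strict PSNE and against every adaptive adversary, Tsallis-INF has*
$$\mathrm{PSMR}_T=O\Big(H\log T+\frac H{\Delta^c}\Big).$$
*More precisely, if $D$ is the number of rounds with $y^t\ne y^*$, then*
$$\mathrm{PSMR}_T\le432H(1+\log T)+184320\,\frac H{\Delta^c}-\frac{\Delta^c}2\,\mathbb ED.\tag{1}$$

The theorem follows from a statement about bandits.

**Proposition 2.** *Consider a bandit problem with rewards in $[-1,1]$, in which the mean vector $\mu^t$ is chosen adaptively before $x^t$ is drawn. Fix an action $x^*$ and numbers $\Delta_x>0$ for $x\ne x^*$. Suppose that*
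$$\mu^t_{x^*}-\mu^t_x\ge\Delta_x-c_t\qquad\text{for all $t$ and all }x\ne x^*,$$
*where $c_t\ge0$ may be random. Let $C=\mathbb E\sum_tc_t$ and $H=\sum_{x\neq x^*}1/\Delta_x$. Then, for every $a\ge1$, Tsallis-INF has*
$$\mathrm{ER}_T\le432H(1+\log T)+5760a^2H+4C/a^2.$$
*In particular, $\mathrm{ER}_T=O(H\log T+\sqrt{CH})$.*

The usual self-bounding argument makes the coefficient of $C$ small only by making the coefficient of $\log T$ large. We avoid this by applying it to a *shadow distribution*, which is never played:
$$\tilde p^t=\arg\min_p\big\{\langle p,L^{t-1}\rangle-2a\sqrt t\,\psi(p)\big\}.$$
The shadow magnifies sufficiently small probabilities by about $a^2$. Transferring a bound from the shadow back to $p^t$ therefore divides the corruption by $a^2$.

The optimality conditions give $2\sqrt{t/p^t_x}=L^{t-1}_x-\nu$ and $2a\sqrt{t/\tilde p^t_x}=L^{t-1}_x-\tilde\nu$ for some scalars $\nu,\tilde\nu$. Hence
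$$\sqrt{\tilde p^t_x}=\frac{a\sqrt{p^t_x}}{1+b_t\sqrt{p^t_x}},\qquad b_t=\frac{\nu-\tilde\nu}{2\sqrt t}.\tag{2}$$
We have $b_t\ge0$, since otherwise $\tilde p^t_x>p^t_x$ for every $x$.

Write $Z(p)=\sum_{x\ne x^*}\sqrt{p_x}$. Our first lemma says that the shadow obeys a regret bound, although its samples come from $p^t$. The proof is in Appendix A.

**Lemma 3.** *For every $a\ge1$, every choice of $x^*$, and every action $x$,*
$$\mathbb E\sum_t\big(\mu^t_x-\langle\tilde p^t,\mu^t\rangle\big)\le12a\,\mathbb E\sum_t\frac{Z(\tilde p^t)}{\sqrt t}.$$

Taking $a=1$ gives $\mathrm{ER}_T\le24\sqrt{mT}$. It follows that $\mathrm{PSMR}_T\le144m/\Delta^{\rm mix}$ when $\Delta^{\rm mix}>0$. These are the other two guarantees in the main theorem of Ito et al. (2026).

The second lemma handles the probabilities that are too large to be magnified. Put $\Delta_{x^*}=0$, and sort the gaps as $0=\Delta_{(0)}<\Delta_{(1)}\le\dots\le\Delta_{(m-1)}$.

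**Lemma 4.** *In each round there is $j\in\{0,\dots,m-1\}$ such that*
$$Z(p^t)\le\frac2aZ(\tilde p^t)+\sqrt{2j}\qquad\text{and}\qquad\langle\tilde p^t,\Delta\rangle\ge\frac{\Delta_{(j)}}5.$$

**Proof.** Drop the index $t$. Let $U=\{x\ne x^*:b\sqrt{p_x}>1\}$ and $j=\lceil|U|/2\rceil$. By (2), every $x\notin U\cup\{x^*\}$ has $\sqrt{p_x}\le2\sqrt{\tilde p_x}/a$. Also $\sum_{x\in U}\sqrt{p_x}\le\sqrt{|U|}\le\sqrt{2j}$. This proves the first inequality.

The second is trivial if $j=0$. Otherwise $b>0$, and we set $\lambda=a^2/b^2$. By (2), every action has $\tilde p_x\le\lambda$, and every $x\in U$ has $\tilde p_x\ge\lambda/4$. Let $S$ consist of the $j$ actions with the smallest gaps, including $x^*$. Since $|U\setminus S|\ge|U|-j+1\ge j$, we get
$$\tilde p(S)\le j\lambda\le4\tilde p(S^c).$$
Thus $\tilde p(S^c)\ge1/5$, and each action in $S^c$ has gap at least $\Delta_{(j)}$. ∎

**Proof of Proposition 2.** Set
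$$\Lambda=1+\log T,\qquad G=\mathbb E\sum_t\langle\tilde p^t,\Delta\rangle,\qquad W=12a\,\mathbb E\sum_t\frac{Z(\tilde p^t)}{\sqrt t}.$$
Lemma 3 with $x=x^*$ gives $G-C\le W$. The inequality $12a\sqrt{z/t}\le z\Delta_x/2+72a^2/(t\Delta_x)$ gives $W\le G/2+72a^2H\Lambda$. Together,
$$G\le2C+144a^2H\Lambda,\qquad W\le C+144a^2H\Lambda.\tag{3}$$
Now apply Lemma 3 with parameter $1$, and then Lemma 4 with parameter $a$:
$$\mathrm{ER}_T\le12\,\mathbb E\sum_t\frac{Z(p^t)}{\sqrt t}\le\frac{2W+G}{a^2}+\sum_{t\ge1}\max_{1\le j<m}\Big[12\sqrt{\frac{2j}t}-\frac{\Delta_{(j)}}{5a^2}\Big]_+.$$
By (3), the first term is at most $4C/a^2+432H\Lambda$.

For the second term, note that for $\alpha,g>0$,
$$\sum_{t\ge1}\Big[\frac\alpha{\sqrt t}-g\Big]_+\le\int_0^{\alpha^2/g^2}\Big(\frac\alpha{\sqrt t}-g\Big)dt=\frac{\alpha^2}g.$$
Group the indices into blocks $2^i\le j<2^{i+1}$. On block $i$, use $\alpha=24\cdot2^{i/2}$ and $g=\Delta_{(2^i)}/(5a^2)$. The second term is then at most
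$$2880a^2\sum_{i\ge0:\,2^i<m}\frac{2^i}{\Delta_{(2^i)}}\le5760a^2H,$$
because $2^{i-1}/\Delta_{(2^i)}\le\sum_{2^{i-1}<j\le2^i}1/\Delta_{(j)}$. The final claim follows by taking $a^2=\max\{1,\sqrt{C/H}\}$. ∎

**Proof of Theorem 1.** Proposition 2 applies with $\mu^t=u(\cdot,y^t)$ and $c_t=4\cdot\mathbf 1[y^t\ne y^*]$, so $C=4\,\mathbb ED$. As observed by Ito et al. (2026), each deviation raises the payoff of $x^*$ by at least $\Delta^c$. Hence $\mathrm{PSMR}_T\le\mathrm{ER}_T-\Delta^c\,\mathbb ED$. Taking $a^2=32/\Delta^c$ gives (1). ∎

We compare these bounds with earlier ones.

- For $A=\begin{pmatrix}0&\varepsilon\\-1&1\end{pmatrix}$, the guarantee of Tsallis-INF improves from $O(\varepsilon^{-1}\log T)$ to $O(\log T+\varepsilon^{-1})$.
- The informed UCB algorithm of Ito et al. (2026) has a $\log T$ coefficient of order $\sum_{x,y:\,u(x,y)<v^*}(v^*-u(x,y))^{-1}$. The column $y^*$ alone contributes $H$ to this sum. Our coefficient is therefore never larger in order, despite the weaker feedback.
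- Proposition 2 covers corrupted stochastic bandits, with regret measured on the corrupted rewards. Its corruption term matches the lower bound of Ito (2021), so the tightness conjectured there fails in this model. We make no claim under the weaker general self-bounding constraint.

### 3.2 Lower Bound

The second term of Theorem 1 is necessary for any number of actions.

**Theorem 5.** *Let $0<\Delta_1\le\dots\le\Delta_{m-1}\le1/8$, let $0<\Delta^c\le1/8$, and let $T\ge m/(\Delta_1\Delta^c)^2$. For every uninformed learner, there are an $m\times2$ game with a strict PSNE and exactly these gaps, and an adversary, such that*
$$\mathrm{PSMR}_T\ge\frac1{5000\,\Delta^c}\max_k\frac k{\Delta_k}.$$

The maximum equals $H$ for equal gaps and is always at least $H/(1+\log m)$. The proof, in Appendix B, extends the two-action construction of Ito et al. (2026) by hiding $x^*$ among $k+1$ rows.

### 3.3 The Instance-Optimal Constant

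An adversary who always plays $y^*$ presents a stochastic bandit. Its Lai–Robbins constant is
$$c^*(A)=\sum_{x\ne x^*}\frac{\Delta_x}{\mathrm{kl}(u(x,y^*),v^*)}.$$
This is at most $2H$, and it is of order $H$ when the entries are bounded away from $\pm1$. We show that no adaptive adversary can force a larger coefficient.

The key observation is that $x^*$ has mean at least $v^*$ in every round. Suppose a test shows that all rows other than a candidate $\hat x$ have average mean below $\theta$. Then either $\hat x=x^*$ or $\theta\ge v^*$. In both cases, it is safe to play $\hat x$ for as long as it earns $\theta$.

Algorithm 1 combines this observation with three known ideas: staged exploration (Jin et al., 2021), sampling at random times to dilute corruption (Lykouris et al., 2018), and switching to an adversarial algorithm after a failed test (Bubeck and Slivkins, 2012).

> **Algorithm 1: Probe-and-Commit.** Set $\tau=(\log T)^{-1/10}$ and $n=\lceil\tau^{-40}\rceil$. If $m\tau>1$, run Tsallis-INF throughout. Otherwise, keep one background copy of Tsallis-INF. In a *probing round* with rates $(\pi_x)$, play each $x$ as a probe with probability $\pi_x$. With the remaining probability, let the background copy play and update.
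>
> 1. **Estimate.** Run $n$ probing rounds with $\pi_x=\tau^{-8}/n$. Let $\hat\mu_x$ be $\tau^8$ times the total reward from probes of $x$. Set $\hat x=\arg\max_x\hat\mu_x$, $\theta=\hat\mu_{\hat x}-2\tau$, and $b_x=\hat\mu_x+\tau$. Go to Step 4 unless $\theta<1$ and $-1<b_x\le\theta-\tau$ for all $x\ne\hat x$.
> 2. **Test.** Run $n$ probing rounds with $\pi_{\hat x}=0$ and $\pi_x=\frac{(1+\tau)\log T}{n\,\mathrm{kl}(b_x,\theta)}$ for $x\neq\hat x$. Let $S_x$ be the sum, over these probes of $x$, of
> $$s_x(r_t)=\frac{1+r_t}2\log\frac{1+b_x}{1+\theta}+\frac{1-r_t}2\log\frac{1-b_x}{1-\theta}.$$
> Go to Step 4 unless $S_x\ge\log T$ for all $x\ne\hat x$.
> 3. **Commit.** Play $\hat x$ until the sum of $\theta-r_t$ over this step reaches $\tau^{-5}$ or the game ends.
> 4. **Restart.** Run a fresh copy of Tsallis-INF for any remaining rounds.

**Theorem 6.**

*(a) Against every adaptive adversary, Algorithm 1 has $\mathrm{PSMR}_T=O(\sqrt{mT})$. It also has $\mathrm{PSMR}_T=O(m/\Delta^{\rm mix})$ if $\Delta^{\rm mix}>0$, and $\mathrm{PSMR}_T=O(H\log T+H/\Delta^c)$ if there is a strict PSNE.*

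*(b) If $A$ has a strict PSNE and entries in $(-1,1)$, then Algorithm 1 has*
$$\mathrm{PSMR}_T\le(c^*(A)+o(1))\log T,$$
*uniformly over adversaries and reward noise.*

*(c) Suppose a learner, informed or not, guarantees $\mathrm{PSMR}_T\le T^{o(1)}$ in each game covered by (b). Then, in each such game, the constant adversary $y^*$ forces $\mathrm{PSMR}_T\ge(c^*(A)-o(1))\log T$.*

The proof is in Appendix C. For games with a strict PSNE, this answers the instance-optimality question of Ito et al. (2026) to leading order. The parameters are chosen for a short proof, and the gain over Theorem 1 is purely asymptotic.

## 4 Uninformed Learning in Games without a PSNE

Almost every game has distinct entries, in which case any PSNE is strict. We now show that logarithmic Nash-value regret cannot be extended to the remaining games.

Fix an uninformed learner, which may know $T$. Let $R_T(A)$ be its largest Nash-value regret in $A$ over adversaries that draw their actions i.i.d.

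**Theorem 7.** *For every uninformed learner and almost every game $A$ without a PSNE,*
$$\limsup_{T\to\infty}R_T(A)/\sqrt T>0.$$

The obstruction appears already for
$$A=\begin{pmatrix}1/2&-1/2\\-1/2&1/2\end{pmatrix},\qquad B=\begin{pmatrix}3/4&-3/4\\-1/4&1/4\end{pmatrix}.$$
The uniform column strategy is optimal in both games and produces identical observations. The learner's optimal strategies differ, so her average play is exploitable in one of the games. A perturbation of size $1/\sqrt T$ exploits it without being reliably detected. Appendix D shows that almost every game without a PSNE lies on a segment of games that conflict in this way.

A related $\sqrt T$ effect is classical in repeated games with incomplete information, where actions are observed and payoffs are hidden. Up to scaling and transposition, the pair above is the example of Zamir (1972).

## 5 Informed Learning in General Games

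Zhang (2026, Theorem 1) proved that an informed algorithm, OPB, has $\mathrm{NR}_T=O_A(\log^2T)$ in every game against every adaptive adversary. We remove one logarithm outside a null set of games.

**Theorem 8.** *There is an informed learner that, given $T$, has $\mathrm{NR}_T=O_A(\log T)$ in almost every game and $\mathrm{NR}_T=O_A(\log^2T)$ in every game, against every adaptive adversary.*

By Theorem 6(c), the order $\log T$ cannot be improved in general. Together, Theorems 7 and 8 separate the two feedback models in almost every game without a PSNE.

We borrow optimistic completion of rarely observed entries from Zhang (2026). Local adjustment around an estimated equilibrium comes from Maiti et al. (2025) and Zhang (2026). Our change is to use unbiased gradients, with a step size set by the previous epoch's column counts. If every equilibrium column was played often, the estimate is accurate and the next epoch costs $O(1)$ in expectation. Otherwise, the learner has already earned enough surplus to pay for the next epoch. Appendix E gives the algorithm and the proof.

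## 6 Conclusion and Future Research

With a strict PSNE, an arbitrary opponent does not change the optimal coefficient of $\log T$, and observing his actions does not improve it. In almost every other game, these observations reduce the Nash-value regret from order $\sqrt T$ to $O(\log T)$.

Three questions remain. Theorems 1 and 5 differ by up to a factor $\log m$ for unequal gaps. We do not know whether the $O_A(\log T)$ bound of Theorem 8 extends to degenerate games. Finally, we have not treated bilinear games with large action sets.

## Appendix A. Technical Lemmas

**Divergences.** The identity $\mathrm{kl}(a,b)=\int_a^b\frac{s-a}{1-s^2}\,ds$ gives
$$\frac{(a-b)^2}2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{2(1-\max\{a^2,b^2\})}.\tag{4}$$
Let $P,P'$ be the laws of a learner's observations in two $\pm1$ bandits with means $\mu,\mu'$, and let $N_x$ count the plays of $x$. We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15):

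- Divergence decomposition: $\mathrm{KL}(P\|P')=\sum_x\mathbb E_P[N_x]\,\mathrm{kl}(\mu_x,\mu'_x)$.
- Pinsker's inequality: $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- The Bretagnolle–Huber inequality: $P(S)+P'(S^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $S$.

**Padding.** A bound on $\mathrm{NR}_T$ that holds against all adversaries also holds at any stopping time $T'\le T$. Indeed, let the adversary play an equilibrium strategy after $T'$. Each added round has nonnegative expected regret. With a strict PSNE, the added rounds contain no deviations, so (1) is preserved too.

**Proof of Lemma 3.** We first note two consequences of (2). First, $\tilde p^t_x\le a^2p^t_x$. Second, the action that maximizes $\tilde p^t$ also maximizes $p^t$, and so it minimizes the ratio $\tilde p^t_x/p^t_x$. This action therefore has $\tilde p^t_x\le p^t_x$.

Let $\beta_t=2a\sqrt t$ and $F_t(L)=\min_p\{\langle p,L\rangle-\beta_t\psi(p)\}$. Then $F_0(0)=0$ and $F_T(L^T)\le L^T_x$. Also,
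$$F_{t-1}(L^{t-1})-F_t(L^{t-1})\le(\beta_t-\beta_{t-1})\psi(\tilde p^t)\le4aZ(\tilde p^t)/\sqrt t.$$
Define $Q_t=\langle\tilde p^t,\hat\ell^t\rangle+F_t(L^{t-1})-F_t(L^t)$. Telescoping gives
$$\sum_t\langle\tilde p^t,\hat\ell^t\rangle-L^T_x\le\sum_t\Big(Q_t+\frac{4aZ(\tilde p^t)}{\sqrt t}\Big).$$
The estimate $\hat\ell^t$ has conditional mean $\mathbf 1-\mu^t$. It therefore suffices to bound the conditional mean of $Q_t$ by $8aZ(\tilde p^t)/\sqrt t=16a^2Z(\tilde p^t)/\beta_t$.

Drop the index $t$, write $Z=Z(\tilde p)$, and set $w_i=L^{t-1}_i-\tilde\nu=\beta/\sqrt{\tilde p_i}$. By AM–GM, any $L$ and any $\nu'<\min_iL_i$ satisfy
$$F(L)\ge\nu'+2\beta-\sum_i\frac{\beta^2}{L_i-\nu'},$$
with equality at $(L^{t-1},\tilde\nu)$. Apply this to $L^t$ with $\nu'=\tilde\nu+c$, and put $d_i=\hat\ell_i-c$. Whenever all $w_i+d_i$ are positive, we obtain
$$Q\le\sum_i\frac{\tilde p_id_i^2}{w_i+d_i}.\tag{5}$$

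With $c=0$, the event $x^t=i$ contributes at most
$$\frac{4\tilde p_i^{3/2}}{\beta p_i}\le\frac{4a^2\sqrt{\tilde p_i}}\beta$$
to the conditional mean of $Q$. If $\tilde p_{x^*}\le1/2$, then $\sqrt{\tilde p_{x^*}}\le Z$, and the total is at most $8a^2Z/\beta$.

Suppose instead that $\tilde p_{x^*}>1/2$, so that $p_{x^*}\ge\tilde p_{x^*}>1/2$. On the event $x^t=x^*$, use the shift $c=1-r_t\in[0,2]$, as in Zimmert and Seldin (2021). For $i\ne x^*$ we have $w_i\ge2\sqrt2$, hence $w_i-c\ge w_i/4$. By (5), this event contributes at most
$$\frac{4(1-p_{x^*})^2}{\beta p_{x^*}}+\frac{16}\beta\sum_{i\ne x^*}\tilde p_i^{3/2}\le\frac{4Z+8Z}\beta.$$
The other events contribute at most $4a^2Z/\beta$. The total is at most $16a^2Z/\beta$. ∎

## Appendix B. Proof of Theorem 5

Fix $k$, and set $\varepsilon=2\Delta_k$ and $\gamma=\varepsilon\Delta^c\le1/32$. Define rows $0,\dots,m-1$ by
$$A_0=(0,\Delta^c),\qquad A_x=\begin{cases}\big(-\Delta_x,\ \frac{(1-\varepsilon)\Delta_x-4\gamma}\varepsilon\big)&1\le x\le k,\\(-\Delta_x,\,-1)&x>k.\end{cases}$$
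The entries lie in $[-1,1]$. Row $0$ and the first column form a strict PSNE with value $0$ and the required gaps. For $0\le i\le k$, let $A^{(i)}$ be this game with rows $0$ and $i$ exchanged.

The adversary draws from $(1-\varepsilon,\varepsilon)$ for $n=\lfloor(k+1)/(1250\gamma^2)\rfloor$ rounds, and plays the first column afterwards. Note that $1\le n\le T$. During the first $n$ rounds of $A^{(i)}$, row $i$ has mean $\gamma$. The other rows up to $k$ have mean $-4\gamma$, and the remaining rows have mean at most $-4\gamma$.

Let $P$ be the law of the first $n$ rounds in a reference bandit, where rows $0,\dots,k$ all have mean $-4\gamma$ and the remaining means are unchanged. Some $i\le k$ has $\mathbb E_PN_i\le n/(k+1)\le n/2$. Let $P_i$ be the corresponding law in $A^{(i)}$. By (4),
$$\mathrm{KL}(P\|P_i)\le\frac{25\gamma^2n}{k+1}\le\frac1{50}.$$
Pinsker's inequality gives $\mathbb E_{P_i}N_i\le0.6n$. Later rounds have nonnegative regret, so
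$$\mathrm{PSMR}_T\ge4\gamma(0.4n)-\gamma(0.6n)=\gamma n\ge\frac{k+1}{2500\gamma}\ge\frac k{5000\Delta_k\Delta^c}.\qquad∎$$

## Appendix C. Proof of Theorem 6

If $m\tau>1$, part (a) follows from Section 3.1. Assume from now on that $m\tau\le1$, so $\tau\le1/2$ and $2n<T$. By (4), $n\pi_x\le4\tau^{-12}$ in both probing steps. Thus each probing round is a probe with probability at most $\tau^{-15}/n\le\tau^{25}\le1/2$.

We split the regret into background rounds, probes, Step 3, and Step 4.

**Step 3 costs at most $\tau^{-5}+2$ in every game.** Let $x^*$ be a pure maximin row, and condition on Step 1. There are three cases.

- If $\hat x=x^*$, each round of Step 3 has nonpositive regret.
- If $\theta\ge v^*$, optional stopping bounds the expected regret by $\mathbb E\sum(\theta-r_t)\le\tau^{-5}+2$.
- Otherwise, $x^*$ is tested and its mean always exceeds $\theta$. By convexity,
$$e^{s_{x^*}(r)}\le\frac{1+r}2\cdot\frac{1+b_{x^*}}{1+\theta}+\frac{1-r}2\cdot\frac{1-b_{x^*}}{1-\theta}.$$
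The right side is affine and decreasing in $r$, and equals $1$ at $r=\theta$. Hence the running value of $e^{S_{x^*}}$ is a supermartingale. The test passes with probability at most $1/T$, so the expected cost is at most $2$.

**General games.** Steps 1–2 contain at least $n/2$ background rounds in expectation. By padding, these cost at most $24\sqrt{2mn}-\Delta^{\rm mix}n/2$. Probes and Step 3 cost $O(\tau^{-15})=O(\sqrt n)$. The sum is $O(\sqrt{mT})$, and it is $O(m/\Delta^{\rm mix})$ when $\Delta^{\rm mix}>0$. Step 4 obeys the same bounds. This proves the first two claims of (a).

**Games with a strict PSNE.** Let $\mu_x=u(x,y^*)$, and let $D\le2n$ count the deviations in Steps 1–2. Given the past and $y^t$, each of these rounds is a background round with probability at least $1/2$. By (1) and padding, the background cost is at most
$$O(H\log n+H/\Delta^c)-\tfrac14\Delta^c\,\mathbb ED.\tag{6}$$

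Let $\mathcal G$ be the event that $|\hat\mu_x-\mu_x|\le\tau$ for all $x$. Each error is the sum of a martingale term with variance at most $\tau^8$ and a bias of size at most $2D/n$. Chebyshev's and Markov's inequalities give
$$\Pr(\mathcal G^c)\le m\Big(4\tau^6+\frac{4\,\mathbb ED}{n\tau}\Big)\le4\tau^5+4\tau^{38}\,\mathbb ED.\tag{7}$$

Let $V=\sum_xn\pi_x\Delta_x$ for the rates of Step 2, with $V=0$ if that step is skipped. Always $V\le8\tau^{-13}$. A probe of $x$ costs at most $\Delta_x+2\cdot\mathbf 1[y^t\ne y^*]$. Using (7), the probes of both steps cost at most
$$\mathbb E[V\mathbf 1_{\mathcal G}]+O(\tau^{-9})+34\tau^{25}\,\mathbb ED.\tag{8}$$

If $\mathcal G$ holds and Step 2 is run, every $x\ne\hat x$ has $\theta-b_x\ge\max\{\tau,\Delta_x-5\tau\}\ge\Delta_x/6$. So $V\le144H\log T$ on $\mathcal G$, by (4).

The terms involving $D$ in (6) and (8) sum to $(34\tau^{25}-\Delta^c/4)\,\mathbb ED$. This is nonpositive unless $\Delta^c<136\tau^{25}$. In that case it is at most $68n\tau^{25}=O(\tau^{-15})=O(1/\Delta^c)$. Adding Step 3, and applying Theorem 1 to Step 4, completes (a).

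**Proof of (b).** Fix $A$ and let $T\to\infty$. For large $T$, the event $\mathcal G$ implies that $\hat x=x^*$, that Step 2 is run, and that
$$b_x\in[\mu_x,\mu_x+2\tau],\qquad\theta\in[v^*-3\tau,v^*-\tau].$$
On $\mathcal G$ we therefore have $V\le(c^*(A)+o(1))\log T$, $|s_x|=O_A(1)$, and $n\pi_x=O_A(\log T)$.

It remains to bound the probability of reaching Step 4. The function $s_x$ is affine and decreasing, so on $\mathcal G$ we have $s_x(\mu_x)\ge s_x(b_x)=\mathrm{kl}(b_x,\theta)$. The conditional means of the increments of $S_x$ thus sum to at least
$$(1+\tau)\log T-O_A(D\log T/n).$$
The martingale part of $S_x$ has variance $O_A(\log T)$. By Chebyshev's and Markov's inequalities,
$$\Pr(\mathcal G\text{ and the test fails})=O_A(\tau^8+\tau^{39}\,\mathbb ED).$$

In Step 3, on $\mathcal G$, each $\theta-r_t$ has conditional mean at most $-\tau$. Hoeffding's lemma makes $\exp(2\tau\sum(\theta-r_t))$ a supermartingale. The threshold is therefore reached with probability at most $\exp(-2\tau^{-4})$.

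Together with (7), this shows that Step 4 is reached with probability $o(1)+O_A(\tau^{38})\,\mathbb ED$. Its conditional cost is $O_A(\log T)=O_A(\tau^{-10})$. Adding (6), (8), and Step 3 gives
$$\mathrm{PSMR}_T\le(c^*(A)+o(1))\log T+\big(O_A(\tau^{25})-\Delta^c/4\big)\mathbb ED.$$
The last term is nonpositive for large $T$. None of the error terms depends on the adversary or the noise.

**Proof of (c).** This is the argument of Lai and Robbins (1985). Fix $x\ne x^*$ and $\mu'\in(v^*,1)$. Form $A'$ by giving row $x$ the entry $\mu'$ in column $y^*$ and $(1+\mu')/2$ elsewhere. Then $(x,y^*)$ is a strict PSNE of $A'$.

Against the constant adversary $y^*$, the two games are bandits that differ only in arm $x$, under either feedback model. The assumed regret bounds imply
$$P(N_x>T/2)+P'(N_x\le T/2)\le T^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality, $\mathbb E_P[N_x]\,\mathrm{kl}(\mu_x,\mu')\ge(1-o(1))\log T$. Let $\mu'\downarrow v^*$ and use $\mathrm{PSMR}_T=\sum_x\Delta_x\mathbb E_PN_x$. ∎

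## Appendix D. Proof of Theorem 7

**Lemma 9.** *Let $A$ and $B$ have entries in $(-1,1)$. Suppose some $q$ is optimal for the adversary in both games and satisfies $Aq=Bq$. Suppose also that no strategy of the learner is optimal in both. Then there is $c>0$ such that $\max\{R_T(A),R_T(B)\}\ge c\sqrt T$ for every $T$ and every uninformed learner.*

**Proof.** Let $\mu=Aq$. Both games have value $v=\max_x\mu_x$. By compactness,
$$\kappa=\min_p\ \max_{E\in\{A,B\},\,y}\big(v-(p^\top E)_y\big)\in(0,2].$$
Let $\bar p$ be the learner's expected empirical distribution of actions in the bandit with means $\mu$. Choose $E$ and $y$ with $v-(\bar p^\top E)_y\ge\kappa$.

Let $M<1$ bound the absolute entries of both games, and set $\varepsilon=\frac\kappa4\sqrt{(1-M^2)/T}$. In game $E$, let the adversary draw from $(1-\varepsilon)q+\varepsilon e_y$. Each mean moves by at most $2\varepsilon$. By (4) and Pinsker's inequality, the law of the observations moves by at most $\kappa/4$ in total variation. So the expectation of $\frac1T\sum_tE_{x^ty}$ moves by at most $\kappa/2$. Since $\mu_x\le v$ for all $x$,
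$$\mathrm{NR}_T\ge\varepsilon\,\mathbb E\sum_t(v-E_{x^ty})\ge\frac{\varepsilon\kappa T}2=\frac{\kappa^2}8\sqrt{(1-M^2)T}.\qquad∎$$

Let $\mathcal E$ be the set of games that have distinct entries in $(-1,1)$, have no PSNE, and satisfy $R_T(A)/\sqrt T\to0$. Each $R_T$ is nonnegative and continuous in $A$. So $\mathcal E$ is Borel, and it suffices to show that it is null.

No game in $\mathcal E$ has a pure optimal column. Such a column would have a unique best response, and the two would form a PSNE.

Write $A=A^\circ+\mathbf 1z^\top$, where the first row of $A^\circ$ is zero, and fix $A^\circ$. The adversary's problem is to minimize $s+\langle z,q\rangle$ over distributions $q$ and scalars $s$ with $A^\circ q\le s\mathbf 1$. This polyhedron does not depend on $z$. Its vertices therefore give a finite set $\mathcal Q$ that contains an optimal $q$ for every $z$.

Fix a non-pure $q\in\mathcal Q$. Let $\mathcal E_q$ be the Borel set of $z$ for which $A\in\mathcal E$ and $q$ is optimal. Choose $d\ne0$, supported within the support of $q$, with $\langle d,q\rangle=0$.

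Suppose $z$ and $z+\lambda d$ both lie in $\mathcal E_q$, with $\lambda\ne0$. The corresponding games $A,B$ satisfy $Aq=Bq$ and have the same value $v$. A common optimal $p$ would satisfy $(p^\top A)_y=v=(p^\top B)_y$ on the support of $q$, forcing $\lambda d=0$. So Lemma 9 applies, which contradicts $A,B\in\mathcal E$.

Each line parallel to $d$ thus meets $\mathcal E_q$ in at most one point, and $\mathcal E_q$ is null. Taking the finite union over $q$, and applying Fubini's theorem over $A^\circ$, shows that $\mathcal E$ is null. ∎

## Appendix E. Proof of Theorem 8

Call a real matrix $B$ *regular* if it has exactly one equilibrium $(p^*,q^*)$. Write $I,J$ for the supports and $w$ for the value. We use two classical facts.

- Strict complementarity holds: $(Bq^*)_x<w$ for $x\notin I$, and $(p^{*\top}B)_y>w$ for $y\notin J$ (Goldman and Tucker, 1956).
- Regular matrices form an open dense set (Bohnenblust et al., 1950). The complement is semialgebraic with empty interior, hence null.

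By uniqueness and compactness, the equilibrium is continuous on the regular matrices. By strict complementarity, its supports are locally constant.

### E.1 Learning with Known Supports

> **Algorithm 2: Balance$(I,J,\kappa)$.** Let $K$ be the set of distributions on $I$ with all coordinates at least $\kappa$. Start with any $\hat p\in K$ and $N=0$. For epochs of length $n=1,2,4,\dots$:
>
> 1. Set $\eta=(n(N+1))^{-1/2}$ and start from $\hat p$. In each round, draw $x^t\sim p^t$ and set $g^t=r_te_{x^t}/p^t_{x^t}$. Let $p^{t+1}$ be the Euclidean projection of $p^t+\eta g^t$ onto $K$.
> 2. Reset $N$ to the smallest number of plays, in this epoch, of a column in $J$. If $N>0$, let $\hat B_y$ be the average of $g^t$ over this epoch's rounds with $y^t=y$, and reset $\hat p$ to a minimizer of $\max_{y,y'\in J}\langle p,\hat B_y-\hat B_{y'}\rangle$ over $K$.

**Lemma 10.** *Let $B$ be regular with supports $I,J$, let rewards lie in $[-2,2]$, and suppose $0<\kappa_0\le\kappa\le\frac12\min_{x\in I}p^*_x$. At every stopping time $T'\le T$, Algorithm 2 has Nash-value regret $O_{B,\kappa_0}(\log T)$.*

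**Proof.** Constants may depend on $B$ and $\kappa_0$. By padding, we may assume that the run consists of a fixed number $O(\log T)$ of complete epochs. Let $B_y$ be column $y$ restricted to $I$. Let $K_0\subseteq K$ consist of the distributions on $I$ with $p\ge p^*/2$, and define
$$f(q)=\max_{p\in K_0}\big\{p^\top Bq-w-2\|p-p^*\|^2\big\}\ge0.$$

If $q\ne q^*$, some $x\in I$ has $(Bq)_x>w$. Otherwise, strict complementarity would make $(1-s)q^*+sq$ optimal for small $s>0$. Moving slightly from $p^*$ towards this $x$ shows that $f(q)>0$. By continuity and compactness, there is $\sigma\in(0,1)$ such that $f(q)\ge\sigma$ whenever $\min_{y\in J}q_y\le\sigma$.

Next, $h\mapsto\max_{y,y'\in J}\langle h,B_y-B_{y'}\rangle$ is a norm on $\{h\in\mathbb R^I:\sum_xh_x=0\}$. Indeed, if it vanishes, then $\langle h,B_y\rangle$ is constant on $J$, and averaging over $q^*$ shows that the constant is zero. Then $p^*+sh$ is optimal for small $s$, so $h=0$. Comparing the minimizer $\hat p$ with $p^*\in K$ bounds this norm of $\hat p-p^*$ by $4\max_{y\in J}\|\hat B_y-B_y\|$. Thus, when $N>0$,
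$$\|\hat p-p^*\|=O\Big(\max_{y\in J}\|\hat B_y-B_y\|\Big).\tag{9}$$

Consider an epoch of length $n$, with empirical column distribution $\bar q$. Set
$$\xi^t=g^t-B_{y^t},\qquad\Xi_y=\sum_{t:\,y^t=y}\xi^t,\qquad\Xi=\sum_y\Xi_y.$$
These are sums of bounded martingale differences, so $\mathbb E\|\Xi_y\|^2$ and $\mathbb E\|\Xi\|^2$ are $O(n)$.

Since $\|g^t\|\le2/\kappa$ and $1/\eta\le n$, the gradient ascent bound of Zinkevich (2003) gives, for every $p\in K$,
$$\sum_t\langle g^t,p-p^t\rangle\le\frac{\|p-\hat p\|^2}{2\eta}+\frac{2\eta n}{\kappa^2}\le n\|p-p^*\|^2+\Gamma,$$
where $\Gamma=\|\hat p-p^*\|^2/\eta+2\eta n/\kappa^2$. We also have $|\langle\Xi,p-p^*\rangle|\le n\|p-p^*\|^2+\|\Xi\|^2/(4n)$. Choosing $p$ to attain $f(\bar q)$ yields
$$\sum_t\big(w-\langle p^t,B_{y^t}\rangle\big)\le\Gamma-nf(\bar q)+\frac{\|\Xi\|^2}{4n}+\sum_t\langle\xi^t,p^t-p^*\rangle.$$
The epoch's expected regret is therefore at most $\mathbb E[\Gamma-nf(\bar q)]+O(1)$.

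Let $N$ be the count at the end of this epoch. Let $\Gamma'$ be the next epoch's value of $\Gamma$, which uses step size $(2n(N+1))^{-1/2}$.

- If $N\le\sigma^2n/32$, then $f(\bar q)\ge\sigma$. Using $\|\hat p-p^*\|^2\le2$, we get $\Gamma'\le\sigma n/2+O(\sqrt n)\le nf(\bar q)+O(1)$.
- Otherwise, (9) gives $\Gamma'=O(1+\sum_y\|\Xi_y\|^2/n)$.

Hence $\mathbb E\Gamma'\le\mathbb E[nf(\bar q)]+O(1)$. The first epoch has $\Gamma=O(1)$, so summing over epochs proves the lemma. ∎

### E.2 Finding the Supports

For a set $M$ of entries, let $A^M$ equal $A$ on $M$ and a fixed matrix $F\in[1,2]^{m\times m'}$ elsewhere. By Fubini's theorem, we can choose $F$ so that, for almost every $A$, all the matrices $A^M$ are regular. Let $\rho(B)$ be the distance from $B$ to the irregular matrices in the entrywise maximum norm. This function is $1$-Lipschitz.

> **Algorithm 3.** Start with $\varepsilon=1$, and repeat:
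>
> 1. If $\varepsilon^{-2}>\log T$, run OPB for all remaining rounds.
> 2. Let $M$ be the set of entries observed at least $h=\lceil4\varepsilon^{-2}\log T\rceil$ times. Form $\hat A$ from the means of their first $h$ observations, using $F$ outside $M$.
> 3. If $\rho(\hat A)<4\varepsilon$, halve $\varepsilon$ and return to Step 1.
> 4. Let $I,J$ be the equilibrium supports of $\hat A$, and set $\kappa=\frac12\min\{p^*_x(B'):x\in I,\ \|B'-\hat A\|_\infty\le\varepsilon\}$. Run a fresh copy of Balance$(I,J,\kappa)$ until a new entry has $h$ observations. Whenever $(x^t,y^t)\notin M$, pass $F_{x^ty^t}$ to it in place of $r_t$.

Call an estimate *accurate* if $\|\hat A-A^M\|_\infty\le\varepsilon$. For a given entry and a given $\varepsilon$, the Azuma–Hoeffding inequality bounds the probability of a larger error by $2T^{-2}$. So an inaccurate estimate occurs with probability $O_A(1/T)$, and all rounds after the first one cost $O_A(1)$ in expectation. We bound the regret before that time.

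Consider a call to Balance that starts from an accurate estimate. Its mean reward matrix is $B=A^M$, and $\rho(B)\ge3\varepsilon$. The matrices $B'$ in Step 4 include $B$, and they lie in the closed ball of radius $2\rho(B)/3$ around $B$. This ball is compact and connected, and consists of regular matrices. Hence $B$ has supports $I,J$, and
$$0<\kappa_0(B)\le\kappa\le\tfrac12\min_{x\in I}p^*_x(B)$$
for some $\kappa_0(B)$. There are finitely many sets $M$, so Lemma 10 bounds the call's conditional expected regret in $B$ by $O_A(\log T)$.

Since $B\ge A$ entrywise, its value $w$ is at least $v^{\rm mix}$. Therefore
$$v^{\rm mix}-A_{x^ty^t}\le w-B_{x^ty^t}+3\cdot\mathbf 1[(x^t,y^t)\notin M].$$

Suppose that all these calls use $\varepsilon\ge\varepsilon_0$, for a deterministic $\varepsilon_0\le1$. There are at most $mm'+1$ calls for each value of $\varepsilon$. Each entry is played at most $\lceil4\varepsilon_0^{-2}\log T\rceil$ times while outside $M$. The calls therefore cost $O_A(\varepsilon_0^{-2}\log T)$ in total.

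In every game, we may take $\varepsilon_0^{-2}=\max\{1,\log T\}$. Adding the guarantee of OPB gives $\mathrm{NR}_T=O_A(\log^2T)$.

For almost every $A$, we have $\rho_0=\min_M\rho(A^M)>0$. While the estimates are accurate, $\varepsilon$ is halved only if $\varepsilon>\rho_0/5$. We may thus take $\varepsilon_0=\min\{1,\rho_0/10\}$. Once $\log T\ge\varepsilon_0^{-2}$, OPB is not called before an inaccurate estimate, and $\mathrm{NR}_T=O_A(\log T)$. Smaller horizons are absorbed into the constant. ∎
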